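\documentclass[aps,prl,onecolumn,notitlepage,nofootinbib]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sG}{\sigma_{\mathrm{G}}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{The Sharpest Turnover of the Page Curve for Fermionic Gaussian States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Page's curve for random pure states has a kink at subsystem fraction $f=\frac12$. The curve computed by Bianchi, Hackl and Kieburg for random fermionic Gaussian states has a rounded maximum instead, where only the third derivative jumps. We show that no other Gaussian ensemble turns over more sharply when the entropy is averaged over the choice of subsystem. If each of the $N$ modes is kept with probability $f$, the average entropy per mode of every Gaussian state obeys $-\sigma''(f)\le 1/\sqrt{f(1-f)}$. For pure Gaussian states in the thermodynamic limit, the extremal value $\sigma''(\frac12)=-2$ is attained by the curve of Bianchi, Hackl and Kieburg and by no other curve. For these states $\sigma''$ is also locally H\"older continuous on $0<f<1$ with every exponent below one, which excludes transitions of first and second order. Finally, for pure states with at most $\kappa N$ non-Gaussian modes, the slope of the limiting curve drops by at most $2\kappa$ at $f=\frac12$. We construct an ensemble for which it drops by $2\log\frac{1+2\kappa}{1+\kappa}=2\kappa-O(\kappa^2)$.
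\end{abstract}

\maketitle

\emph{Introduction}.---The dependence of entanglement entropy on subsystem size shows how a many-body state stores information. For a random pure state, the entropy grows at the maximal rate up to half of the system and then abruptly starts to fall~\cite{page}. This kink marks the Page time of an evaporating black hole~\cite{pageBH}, and it is closely tied to the sudden release of information by a scrambling system~\cite{HP}.

Bianchi, Hackl and Kieburg~\cite{BHK} determined the corresponding curve for uniformly random fermionic Gaussian states. Its leading order also describes eigenstates of random quadratic Hamiltonians~\cite{LCB,LRV,review}. This curve has no kink. The calculation concerns a single probability measure, so it leaves open whether a better chosen family of Gaussian states could restore the kink, or at least come closer to it.

In this letter we show that this is impossible. We bound the curvature of the Page curve of every Gaussian ensemble~\eqref{eq:curvature} and, for pure states, the strength of its singularities~\eqref{eq:zygmund}. At the turning point, the uniform ensemble attains the first bound exactly and the second up to a constant. We then bound the kink that a given number of non-Gaussian modes can produce~\eqref{eq:kink}, with the optimal constant at the turning point. These bounds follow from one sum rule for a resolvent of the covariance matrix, which requires no locality, symmetry or randomness of the state.

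\medskip

\emph{The Page curve}.---We first fix the setting and recall the known curves. Consider $N$ fermionic modes in a state that commutes with fermion parity. Let $S_A$ be the von Neumann entropy of a subset $A$ of $N_A$ modes, and put $N_B=N-N_A$. We write $S(X|A)=S_{XA}-S_A$ and $I(X\!:\!Y|A)=S(X|A)-S(X|YA)$. An \emph{ensemble} is any probability distribution over states, possibly concentrated on a single state.

The Page curve $\bar S(N_A)$ of an ensemble is the average of $S_A$ over the states and over all subsets of size $N_A$. The second average has no effect if the ensemble is invariant under permutations of the modes, as in~\cite{page,BHK}. In general it is essential, since along one chosen sequence of subsystems a product of Bell pairs already produces a kink. We also use the smoothed entropy per mode,
\begin{equation}
\sigma_N(f)=\frac1N\,\E\, S_A=\frac1N\sum_{N_A=0}^N\binom{N}{N_A}f^{N_A}(1-f)^{N_B}\,\bar S(N_A)\,.
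\end{equation}
Here and below, $\E$ averages over the ensemble and over a set $A$ that contains each mode independently with probability $f$. Differentiation gives
\begin{equation}
N\sigma_N'=\sum_j\E\,S(j|A\!\setminus\! j)\,,\qquad N\sigma_N''=-\sum_{i\ne j}\E\,I(i\!:\!j|A\!\setminus\!\{i,j\})\,,
\label{eq:derivatives}
\end{equation}
where the last sum runs over ordered pairs. Thus $|\sigma_N'|\le\log2$, and $\sigma_N$ is concave by strong subadditivity~\cite{AM}. Every sequence of ensembles with $N\to\infty$ has a subsequence along which $\sigma_N$ converges uniformly. We call such a limit $\sigma$ a \emph{limit curve}. It is also the limit of $\bar S(\lfloor fN\rfloor)/N$, because $|A|$ fluctuates by $O(\sqrt N)$ and one mode changes the entropy by at most $\log 2$.

Page's limit curve is $\min(f,1-f)\log2$, whose slope drops by $2\log 2$ at $f=\frac12$. For uniformly (Haar) distributed pure Gaussian states, the limit curve is~\cite{BHK,LRV}
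\begin{equation}
\sG(f)=(\log2-1)f+(f-1)\log(1-f)\quad\text{for } f\le\tfrac12\,,\qquad \sG(1-f)=\sG(f)\,,
\label{eq:BHK}
\end{equation}
and the variance of $S_A$ tends to a constant~\cite{BHK,HW}. Near the turning point,
\begin{equation}
\sG''(\tfrac12+\delta)=-\frac{2}{1+2|\delta|}\,,\qquad \sG(\tfrac12+\delta)=\sG(\tfrac12)-\delta^2+\tfrac23|\delta|^3+O(\delta^4)\,.
\label{eq:BHKtop}
\end{equation}
So the curvature at the top is $2$ and the transition is of third order. We now state our four results, with $0<f<1$ throughout.

\smallskip

(I) \emph{Curvature.} Take any Gaussian state, pure or mixed, of the $N$ modes together with a further set $R$ of $N_R$ modes. Then
\begin{equation}
\sum_{j=1}^N\E\,I(R\!:\!j|A\!\setminus\! j)\le\frac{N_R}{\sqrt{f(1-f)}}\,.
\label{eq:monogamy}
\end{equation}
Moreover, every ensemble of pure or mixed Gaussian states of $N$ modes satisfies
\begin{align}
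0\le-\sigma_N''(f)&\le\frac1{\sqrt{f(1-f)}}\,,\label{eq:curvature}\\
0\le2\bar S(N_A)-\bar S(N_A-1)-\bar S(N_A+1)&\le\frac{2}{\sqrt{N_AN_B}}\qquad(0<N_A<N)\,.\label{eq:discrete}
\end{align}
By~\eqref{eq:BHKtop}, the constant in~\eqref{eq:monogamy} and~\eqref{eq:curvature} is optimal at $f=\frac12$.

\smallskip

(II) \emph{Order of the transition.} For an ensemble of pure Gaussian states, define
\begin{equation}
c(\varphi)=-\tfrac12\sin\varphi\;\sigma_N''\big(\cos^2\tfrac\varphi2\big)\,.
\end{equation}
For $0<\varphi<\pi$, this is the curvature at $f=\cos^2\frac\varphi2$ divided by the bound~\eqref{eq:curvature}. For all $N$, all real $\varphi$ and all $\epsilon>0$,
\begin{align}
|c(\varphi+\epsilon)-2c(\varphi)+c(\varphi-\epsilon)|&\le16\,\epsilon\,,\label{eq:zygmund}\\
|c(\varphi+\epsilon)-c(\varphi)|&\le4\epsilon\log(\ee/\epsilon)\qquad(\epsilon\le\tfrac14)\,.\label{eq:loglip}
\end{align}
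At the turning point,
\begin{equation}
\big|\sigma_N(\tfrac12+\delta)-\sigma_N(\tfrac12)-\tfrac12\sigma_N''(\tfrac12)\,\delta^2\big|\le7|\delta|^3\qquad(|\delta|\le\tfrac14)\,.
\label{eq:cubic}
\end{equation}
Every limit curve of such ensembles is twice continuously differentiable on $(0,1)$ and obeys the same bounds there, and $\sigma_N''\to\sigma''$ locally uniformly. By~\eqref{eq:BHKtop}, the powers of $\epsilon$ in~\eqref{eq:zygmund} and of $\delta$ in~\eqref{eq:cubic} are optimal.

\smallskip

(III) \emph{Uniqueness.} If a limit curve of ensembles of pure Gaussian states has $\sigma''(\frac12)=-2$, then $\sigma=\sG$ on all of $[0,1]$.

\smallskip

(IV) \emph{Cost of a kink.} We say that a pure state of definite parity has at most $\nu$ \emph{non-Gaussian modes} if, after some Bogoliubov transformation, $N-\nu$ modes are in their vacuum. Let $0<\kappa\le1$. Every limit curve of ensembles of pure states with at most $\kappa N$ non-Gaussian modes satisfies
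\begin{equation}
\sigma'(f^-)-\sigma'(f^+)\le\frac{\kappa}{\sqrt{f(1-f)}}\,.
\label{eq:kink}
\end{equation}
There are ensembles of this kind with
\begin{equation}
\sigma(f)=(1+\kappa)\,\sG\Big(\frac{\min(f,1-f)}{1+\kappa}\Big)\,,\qquad \sigma'(\tfrac12^-)-\sigma'(\tfrac12^+)=2\log\frac{1+2\kappa}{1+\kappa}\,.
\label{eq:example}
\end{equation}
Hence the largest possible drop of the slope at $f=\frac12$ is $2\kappa-O(\kappa^2)$.

\smallskip

The next four sections prove these statements in turn.

\medskip

\emph{Curvature}.---A Gaussian state of $n$ modes is described by a real antisymmetric $2n\times2n$ matrix $J$. It is defined by $\langle[\hat\xi_\mu,\hat\xi_{\mu'}]\rangle=\ii J_{\mu\mu'}$, where the Majorana operators obey $\{\hat\xi_\mu,\hat\xi_{\mu'}\}=\delta_{\mu\mu'}$. We use the Hermitian matrix $\Gamma=\ii J$. The entropy is determined by the block $\Gamma_A$ of the subsystem~\cite{Peschel,BHK},
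\begin{equation}
S_A=\tfrac12\Tr s(\Gamma_A)\,,\qquad s(y)=-\tfrac{1+y}2\log\tfrac{1+y}2-\tfrac{1-y}2\log\tfrac{1-y}2\,.
\end{equation}
A mixed Gaussian state is a product over normal modes, and it has a Gaussian purification with one extra mode for each mixed normal mode. We may therefore assume that the state is pure, so that $\Gamma^2=1$, provided that the extra modes are never put into $A$.

We begin by expressing $S_A$ through a determinant. Elementary integration gives
\begin{equation}
s(y)=\int_0^\infty\log\Big(1+\frac{1-y^2}{4t(t+1)}\Big)dt\,.
\end{equation}
Substitute $y=\cos\theta$ and $t=(1-z)^2/4z$ with $0<z<1$. The logarithm becomes $2\sum_{k\ge1}z^{2k}(1-\cos2k\theta)/k$, and $|dt|=\frac14(z^{-2}-1)dz$. Using $\int_0^1(z^{-2}-1)z^{2k}dz=2/(4k^2-1)$, we obtain
\begin{equation}
s(\cos\theta)=\sum_{k\ge1}\frac{1-\cos2k\theta}{k(4k^2-1)}\,.
\label{eq:fourier}
\end{equation}

Let $D$ be the diagonal matrix that equals $+1$ on $A$ and $-1$ on its complement $A^c$. The matrix $U=\Gamma D$ is unitary, and $\frac12(U+U^\dagger)=\Gamma_A\oplus(-\Gamma_{A^c})$. Since $S_A=S_{A^c}$, the sum of $s(\cos\theta)$ over the eigenvalues $\ee^{\ii\theta}$ of $U$ equals $4S_A$. Even powers of $U$ are real. Odd powers are traceless, because $U^\intercal=-D\Gamma$. Therefore~\eqref{eq:fourier} yields
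\begin{equation}
S_A=\sum_{k\ge1}\frac{2n-\Tr U^{2k}}{4k(4k^2-1)}=\text{const}+\frac14\int_0^1(z^{-2}-1)\,F_z\,dz\,,
\label{eq:representation}
\end{equation}
where the constant does not depend on $A$ and
\begin{equation}
F_z=\Tr\log(1-z\Gamma D)=-\sum_{k\ge1}\frac{z^{2k}}{2k}\Tr(\Gamma D)^{2k}\,.
\label{eq:F}
\end{equation}

Now split the modes into blocks: the set $R$, each of the $N$ sampled modes, and the purifying modes. Write $D=\sum_jx_jP_j$, where $P_j$ projects onto block $j$. We let $x_R=x$ vary in $[-1,1]$ and keep $x_j=\pm1$ for all other blocks. For complex $z$ with $0<|z|<1$, define
\begin{equation}
G=(z^{-1}\Gamma-D)^{-1}=z\Gamma(1-zD\Gamma)^{-1}\,.
\end{equation}
Its blocks $G_{ij}$ satisfy $\partial_xF_z=-\Tr G_{RR}$ and $\partial_xG_{RR}=G_{RR}^2$.

Purity enters as follows. Since $1+GD=z^{-1}G\Gamma$ and $\Gamma$ is unitary, we have $(1+GD)(1+GD)^\dagger=|z|^{-2}GG^\dagger$. We take the trace of the $RR$ block. With $\|\cdot\|$ the Hilbert--Schmidt norm, and with the sum running over all blocks including $R$, this gives
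\begin{align}
(|z|^{-2}-1)\sum_j\|G_{Rj}\|^2&=\|1+xG_{RR}\|^2-\|G_{RR}\|^2\nonumber\\
&=2N_R+2x\Re\Tr G_{RR}-(1-x^2)\|G_{RR}\|^2\nonumber\\
&\le2N_R-\partial_x\big[(1-x^2)\Re\Tr G_{RR}\big]\,.
\end{align}
The last step uses $\|G_{RR}\|^2\ge\Re\Tr G_{RR}^2$. The total derivative integrates to zero, which leaves the sum rule
\begin{equation}
\int_{-1}^1\sum_j\|G_{Rj}\|^2\,dx\le\frac{4N_R|z|^2}{1-|z|^2}\,.
\label{eq:sumrule}
\end{equation}
It holds for every choice of the other signs. It also holds with $G_{jR}$ in place of $G_{Rj}$, because $G(z)^\dagger=G(\bar z)$.

Let $\Delta_j$ denote the value at $x_j=1$ minus the value at $x_j=-1$, so that $I(R\!:\!j|A\!\setminus\! j)=-\Delta_R\Delta_jS$. For a sampled mode $j$, let $G^\pm$ be the resolvent at $x_j=\pm1$. Then $G^+-G^-=2G^+P_jG^-=2G^-P_jG^+$, and so
\begin{equation}
-\Delta_R\Delta_jF_z=2\int_{-1}^1\Tr G^+_{Rj}G^-_{jR}\,dx=2\int_{-1}^1\Tr G^-_{Rj}G^+_{jR}\,dx\,.
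\label{eq:mixed}
\end{equation}
We average the two expressions, bound each trace by the product of the norms, and use $2\sqrt{f(1-f)}\,ab\le fa^2+(1-f)b^2$. The result is
\begin{equation}
\sqrt{f(1-f)}\;|\Delta_R\Delta_jF_z|\le\frac12\int_{-1}^1\E_j\big(\|G_{Rj}\|^2+\|G_{jR}\|^2\big)\,dx\,,
\label{eq:pair}
\end{equation}
where $\E_j$ gives the weights $f$ and $1-f$ to $x_j=1$ and $x_j=-1$. Averaging over the other sampled modes, summing over $j$ and applying~\eqref{eq:sumrule}, we find
\begin{equation}
\sqrt{f(1-f)}\,\sum_{j=1}^N\E\,|\Delta_R\Delta_jF_z|\le\frac{4N_R|z|^2}{1-|z|^2}\,.
\label{eq:key}
\end{equation}
The weight $\frac14(z^{-2}-1)$ in~\eqref{eq:representation} turns the right-hand side into the constant $N_R$. This proves~\eqref{eq:monogamy}. To obtain~\eqref{eq:curvature}, let $R$ be one mode $i$, sample the other $N-1$ modes, and sum over $i$ in~\eqref{eq:derivatives}.

For~\eqref{eq:discrete}, again take $R=\{i\}$ with $i$ uniformly random. Choose $j\ne i$ uniformly, and then a uniform set $A$ of $N_A-1$ of the remaining modes. The mean of $I(i\!:\!j|A)$ is the second difference in~\eqref{eq:discrete}. Given $i$ and $A\cup j$, the matrix $G^+$ is fixed and $j$ is uniform among $N_A$ modes. Given $i$ and $A$, the matrix $G^-$ is fixed and $j$ is uniform among $N_B$ modes. The Cauchy--Schwarz inequality, \eqref{eq:mixed} and~\eqref{eq:sumrule} thus bound the mean of $|\Delta_i\Delta_jF_z|$ by $8z^2/[(1-z^2)\sqrt{N_AN_B}]$ for $0<z<1$. Inserting this into~\eqref{eq:representation} completes the proof of (I).

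\medskip

\emph{Order of the transition}.---So far we have used only real $z$. The bound for complex $z$ controls how fast the curvature can change. Consider an ensemble of pure Gaussian states of $N$ modes. Put $m=2f-1=\cos\varphi$ and
\begin{equation}
p_k(m)=\frac1{2N}\,\E\Tr U^{2k}\,,\qquad\text{so that}\qquad\sigma_N=\sum_{k\ge1}\frac{1-p_k(m)}{2k(4k^2-1)}\,.
\label{eq:moments}
\end{equation}
The trace $\Tr U^{2k}$ is a homogeneous polynomial of degree $2k$ in $N$ independent signs of mean $m$. Hence $p_k$ is an even polynomial of degree at most $\min(2k,N)$, with $|p_k|\le1$ on $[-1,1]$. At fixed $N$ its derivatives are therefore bounded uniformly in $k$, which justifies the termwise operations below.

Define $b_k(\varphi)=\sin\varphi\;p_k''(\cos\varphi)/2k$. By~\eqref{eq:F},
\begin{equation}
\sum_{i\ne j}\E\,\Delta_i\Delta_jF_z=\partial_f^2\,\E F_z=-4N\sum_{k\ge1}\frac{z^{2k}}{k}\,p_k''(m)\,.
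\label{eq:Fsecond}
\end{equation}
We apply~\eqref{eq:key} with $R=\{i\}$ and sum over $i$. For all real $\varphi$ and $|z|<1$, this gives
\begin{equation}
\Big|\sum_{k\ge1}b_k(\varphi)\,z^{2k-1}\Big|\le\frac{|z|}{1-|z|^2}\,.
\label{eq:torus}
\end{equation}

Next we introduce $u=z\ee^{\ii\varphi}$ and $v=z\ee^{-\ii\varphi}$, so that
\begin{equation}
z^2=uv\,,\qquad z\cos\varphi=\frac{u+v}2\,,\qquad z\sin\varphi=\frac{u-v}{2\ii}\,.
\label{eq:uv}
\end{equation}
Since $p_k''$ is even and of degree at most $2k-2$, the term $b_k(\varphi)z^{2k-1}$ is a homogeneous polynomial of degree $2k-1$ in $u$ and $v$. Every point with $|u|=|v|=r$ arises from some $z$ with $|z|=r$ and a real $\varphi$. By the maximum principle in each variable, the term is bounded by $\sup_\varphi|b_k|\,\max(|u|,|v|)^{2k-1}$. The series in~\eqref{eq:torus} thus defines a holomorphic function on the bidisc $|u|,|v|<1$. A second use of the maximum principle bounds it by $r/(1-r^2)$ whenever $|u|,|v|\le r$.

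Setting $z=\ee^{-\eta}$ with $\eta>0$, we conclude that $h(\varphi,\eta)=\sum_kb_k(\varphi)\ee^{-(2k-1)\eta}$ is holomorphic in the strip $|\Im\varphi|<\eta$, where
\begin{equation}
|h(\varphi,\eta)|\le\frac1{2\sinh(\eta-|\Im\varphi|)}\,.
\end{equation}
For real $\varphi$, this bound and Cauchy's estimates on a circle of radius $\eta/2$ give
\begin{equation}
|h|\le\frac1{2\eta}\,,\qquad|\partial_\varphi h|\le\frac2{\eta^2}\,,\qquad|\partial_\varphi^2h|\le\frac8{\eta^3}\,.
\end{equation}
On the other hand, \eqref{eq:moments} shows that
\begin{equation}
c(\varphi)=\sum_{k\ge1}\frac{2b_k(\varphi)}{4k^2-1}=\int_0^\infty(1-\ee^{-2\eta})\,h(\varphi,\eta)\,d\eta\,.
\end{equation}
The left-hand side of~\eqref{eq:zygmund} is therefore at most
\begin{equation}
\int_0^\infty2\eta\,\min\Big(\frac2\eta,\frac{8\epsilon^2}{\eta^3}\Big)d\eta=16\,\epsilon\,.
\end{equation}
For $\epsilon\le\frac14$, the left-hand side of~\eqref{eq:loglip} is at most
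\begin{equation}
\int_0^\infty\min(2\eta,1)\,\min\Big(\frac1\eta,\frac{2\epsilon}{\eta^2}\Big)d\eta=8\epsilon+4\epsilon\log\frac1{4\epsilon}\le4\epsilon\log\frac\ee\epsilon\,.
\end{equation}

For pure states $\sigma_N(f)=\sigma_N(1-f)$. Hence $\sigma_N'(\frac12)=0$ and $c$ is even about $\pi/2$, so~\eqref{eq:zygmund} gives $|c(\frac\pi2-\epsilon)-c(\frac\pi2)|\le8\epsilon$. Let $2\delta=\sin\epsilon$ with $0\le\epsilon\le\frac\pi6$. Then $\epsilon\le\frac{2\pi}3\delta$ and $\cos\epsilon\ge\frac{\sqrt3}2$. Since $|c|\le1$ by~\eqref{eq:curvature},
\begin{equation}
|\sigma_N''(\tfrac12+\delta)-\sigma_N''(\tfrac12)|\le\frac{16\,\epsilon}{\cos\epsilon}+2\Big(\frac1{\cos\epsilon}-1\Big)\le42\,\delta\,.
\end{equation}
Two integrations yield~\eqref{eq:cubic}.

Finally, by~\eqref{eq:curvature} and~\eqref{eq:loglip}, the functions $\sigma_N''$ are bounded and equicontinuous on compact subsets of $(0,1)$. If $\sigma_N\to\sigma$, each of their accumulation points is the second derivative of $\sigma$. The Arzel\`a--Ascoli theorem then gives $\sigma_N''\to\sigma''$ locally uniformly, and all bounds pass to the limit. This proves (II).

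\medskip

\emph{Relation to random Gaussian states}.---We turn to the case of equality in the curvature bound. In deriving~\eqref{eq:key} we dropped the term $j=R$ of the sum rule, and we now keep it. Take $f=\frac12$ and $0<z<1$, so that $G$ is Hermitian. Then $\int_{-1}^1\|G_{ii}\|^2dx_i=\Delta_i\Tr G_{ii}$, and the mean of this quantity is $2\,\E[x_i\Tr G_{ii}]$. Summing over $i$, we get
\begin{equation}
\sum_i\E\int_{-1}^1\|G_{ii}\|^2dx_i=2\,\E\Tr DG=4N\beta(z)\,,\qquad\beta(z)=\sum_{k\ge1}p_k(0)\,z^{2k}\,.
\end{equation}
In particular $\beta\ge0$. Combining this identity with~\eqref{eq:sumrule}, \eqref{eq:pair} and~\eqref{eq:Fsecond} gives
\begin{equation}
\alpha(z)+\beta(z)\le\frac{z^2}{1-z^2}\,,\qquad\alpha(z)=\sum_{k\ge1}\frac{p_k''(0)}{2k}\,z^{2k}\,,
\label{eq:slack}
\end{equation}
while~\eqref{eq:moments} gives
\begin{equation}
-\sigma_N''(\tfrac12)=2\int_0^1(z^{-2}-1)\,\alpha(z)\,dz\,.
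\label{eq:top}
\end{equation}

Suppose that $\sigma_N\to\sigma$ and $\sigma''(\frac12)=-2$. By (II), $\sigma_N''(\frac12)\to-2$. We pass to a subsequence along which every polynomial $p_k$ converges, and we use the same symbols for the limits. The series $\alpha$ and $\beta$ converge with their coefficients, since $|p_k(0)|\le1$ and $|p_k''(0)|\le4k^2$ by Bernstein's inequality. The integrand in~\eqref{eq:top} is bounded by $1$ in modulus because of~\eqref{eq:torus}. Thus~\eqref{eq:moments}, \eqref{eq:slack} and~\eqref{eq:top} hold in the limit. They force $\alpha=z^2/(1-z^2)$ and $\beta=0$, which means that
\begin{equation}
p_k(m)=k\,m^2+O(m^4)\qquad\text{for every }k\,.
\label{eq:jet}
\end{equation}

It remains to show that~\eqref{eq:jet} fixes the higher coefficients. By~\eqref{eq:uv}, $z^{2k}p_k(\cos\varphi)$ is a homogeneous polynomial in $u$ and $v$, bounded by $\max(|u|,|v|)^{2k}$. Hence
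\begin{equation}
M(u,v)=1+2\sum_{k\ge1}z^{2k}p_k(\cos\varphi)
\label{eq:M}
\end{equation}
is holomorphic on the bidisc. At finite $N$ and for $|u|=|v|$, it is an average of $(1+z^2\ee^{2\ii\theta})/(1-z^2\ee^{2\ii\theta})$ over eigenvalues $\ee^{\ii\theta}$ of $U$, so that $\Re M\ge0$. The minimum principle extends this inequality to the bidisc, and it survives the limit. Thus $\omega=(M-1)/(M+1)$ is holomorphic with $|\omega|\le1$.

Fix $r\in(-1,1)$ and restrict $\omega$ to the disc
\begin{equation}
u=\frac{\lambda+\ii r}{1-\ii r\lambda}\,,\qquad v=\frac{\lambda-\ii r}{1+\ii r\lambda}\,,\qquad|\lambda|<1\,.
\end{equation}
There $uv=r^2+O(\lambda^2)$ and $u+v=2(1-r^2)\lambda+O(\lambda^3)$. By~\eqref{eq:jet}, $z^{2k}p_k$ equals $\frac k4(uv)^{k-1}(u+v)^2$ plus a multiple of $(u+v)^4$. It follows that
\begin{equation}
M=1+2\lambda^2(1-r^2)^2\sum_{k\ge1}k\,r^{2k-2}+O(\lambda^4)=1+2\lambda^2+O(\lambda^4)\,,
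\end{equation}
and so $\omega=\lambda^2+O(\lambda^4)$. By the Schwarz lemma, $\omega/\lambda^2$ is bounded by $1$ on the disc. It equals $1$ at the center, so $\omega=\lambda^2$ identically.

For real $\lambda$ we have $v=\bar u$, and $u$ covers a neighborhood of $0$ as $\lambda$ and $r$ vary. Therefore $M(u,\bar u)$ is determined near $u=0$, independently of the ensembles. Expanding~\eqref{eq:M} in $z=|u|$ determines every $p_k$, and~\eqref{eq:moments} then determines $\sigma$. So at most one limit curve has $\sigma''(\frac12)=-2$. By~\eqref{eq:BHKtop}, $\sG$ is such a curve. This proves (III).

\medskip

\emph{Cost of a kink}.---Let $\psi$ be a pure state of definite parity with at most $\nu=\lfloor\kappa N\rfloor$ non-Gaussian modes. Let $\tilde\rho$ be the Gaussian state with the same matrix $J$, and mark its entropies with a tilde. It has at most $\nu$ mixed normal modes, and hence a Gaussian purification by a set $R$ of at most $\nu$ modes.

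The operator $\log\tilde\rho_A$ is quadratic on the support of $\tilde\rho_A$, which contains the support of $\psi_A$. The relative entropy of $\psi_A$ with respect to $\tilde\rho_A$ therefore equals $\tilde S_A-S_A$. Monotonicity of relative entropy gives $S(j|A)\le\tilde S(j|A)$ for $j\notin A$. This is the familiar extremality of Gaussian states for the conditional entropy (see~\cite{EW} for bosons). Purity turns it into a lower bound as well. If $B$ is the complement of $A\cup j$ among the $N$ modes, then
\begin{equation}
S(j|A)=-S(j|B)\ge-\tilde S(j|B)=\tilde S(j|AR)=\tilde S(j|A)-\tilde I(R\!:\!j|A)\,.
\end{equation}
We average, sum over $j$, and use~\eqref{eq:derivatives} and~\eqref{eq:monogamy} to find
\begin{equation}
\tilde\sigma_N'(f)-\frac{\kappa}{\sqrt{f(1-f)}}\le\sigma_N'(f)\le\tilde\sigma_N'(f)\,.
\end{equation}
The curve $\tilde\sigma_N$ obeys~\eqref{eq:curvature}. For $0<f_1<f_2<1$ we thus have
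\begin{equation}
\sigma_N'(f_1)-\sigma_N'(f_2)\le\int_{f_1}^{f_2}\frac{df}{\sqrt{f(1-f)}}+\frac{\kappa}{\sqrt{f_2(1-f_2)}}\,.
\end{equation}
By concavity, $\sigma_N'\to\sigma'$ wherever $\sigma$ is differentiable. Letting $f_1\uparrow f$ and $f_2\downarrow f$ through such points proves~\eqref{eq:kink}.

To construct the ensemble in~\eqref{eq:example}, draw a Haar random pure Gaussian state of $N+\nu$ modes and let $\rho$ be its restriction to the first $N$. Let $Q$ project onto a parity sector with $\Tr\rho Q\ge\frac12$. Draw a vector $\zeta$ in Fock space with independent standard complex normal entries, and set
\begin{equation}
\chi=\rho^{1/2}Q\,\zeta\,,\qquad\psi=\chi/\|\chi\|\,.
\end{equation}
The Gaussian state $\rho$ has rank at most $2^\nu$, so at least $N-\nu$ of its normal modes are pure. Since $\psi$ lies in its support, $\psi$ has at most $\nu$ non-Gaussian modes.

Fix $\rho$ and a bipartition $A,B$ of the $N$ modes, and put $S_*=\min\{S(\rho_A),S(\rho_B)\}$. We claim that
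\begin{equation}
S_A(\psi)=S_*+o(N)\quad\text{with probability }1-o(1)\,,
\label{eq:min}
\end{equation}
uniformly in $\rho$ and $A$. The argument is the typical-subspace method used for entanglement of assistance~\cite{SVW,HOW}. All states and projectors in it commute with parity, so we can list the modes of $A$ first and use the ordinary tensor product.

Let $w=N^{2/3}$, and let $\Pi_A$ project onto the eigenvalues of $\rho_A$ between $\ee^{-S(\rho_A)-w}$ and $\ee^{-S(\rho_A)+w}$. In the state $\rho_A$, the observable $-\log\rho_A$ is a sum of at most $N$ independent terms, each of variance below $1$. Chebyshev's inequality gives $\Tr\rho(1-\Pi_A)\le N^{-1/3}$. Define $\Pi_B$ in the same way and put $\chi'=\Pi_A\Pi_B\chi$. Then $\E_\zeta\|\chi-\chi'\|^2\le2N^{-1/3}$. For every $a>0$ we also have
\begin{equation}
\Pr(\|\chi\|^2\le a)\le\ee\;\E_\zeta\,\ee^{-\|\chi\|^2/a}=\frac{\ee}{\det(1+\rho Q/a)}\le2\ee a\,.
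\end{equation}
Hence $\|\chi\|^2\ge N^{-1/9}$ and $\|\chi-\chi'\|^2\le N^{-2/9}$ with probability $1-o(1)$. On this event the trace distance $T$ between $\psi$ and $\psi'=\chi'/\|\chi'\|$ tends to zero. Their entropies differ by at most $(TN+1)\log2=o(N)$, by the Fannes--Audenaert inequality~\cite{Audenaert}.

The Schmidt rank of $\psi'$ is at most the smaller of the ranks of $\Pi_A$ and $\Pi_B$, so $S_A(\psi')\le S_*+w$. For the reverse inequality, let $\tau=\Pi_A\Pi_B\,\rho Q\,\Pi_A\Pi_B$ be the covariance of the normal vector $\chi'$. Its marginals satisfy $\tau_A\le\Pi_A\rho_A\Pi_A$ and $\tau_B\le\Pi_B\rho_B\Pi_B$. Wick's formula gives
\begin{equation}
\E_\zeta\Tr\big(\Tr_B\chi'\chi'^\dagger\big)^2=\Tr\tau_A^2+\Tr\tau_B^2\le2\ee^{-S_*+w}\,.
\end{equation}
Markov's inequality and the norm bounds above then show that $S_A(\psi')\ge-\log\Tr(\psi'_A)^2\ge S_*-w-O(\log N)$ with probability $1-o(1)$. This proves~\eqref{eq:min}.

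It remains to average over $\rho$. Let $N_A/N\to f\le\frac12$. By~\eqref{eq:BHK} and the boundedness of the variance,
\begin{equation}
\frac{S(\rho_A)}N\to(1+\kappa)\,\sG\Big(\frac f{1+\kappa}\Big)\,,\qquad\frac{S(\rho_B)}N\to(1+\kappa)\,\sG\Big(\frac{1-f}{1+\kappa}\Big)
\end{equation}
in probability. The first limit does not exceed the second, because $\sG$ is concave and symmetric and $\frac f{1+\kappa}\le\frac{1-f}{1+\kappa}\le1-\frac f{1+\kappa}$. This gives the curve in~\eqref{eq:example}. The drop of its slope follows from $\sG'(f)=\log(2-2f)$ for $f\le\frac12$, which completes the proof of (IV).

\medskip

\emph{Discussion}.---We have shown that the turnover of the Gaussian Page curve of~\cite{BHK} is the sharpest that free fermions allow. For limit curves of pure states, averaged over the choice of subsystem, the consequences are as follows. (a) A Gaussian curve has no jump in its first or second derivative on $0<f<1$. (b) Its curvature at the top is at most $2$. (c) It coincides with $\sG$ if and only if this curvature equals $2$. This characterizes by a single number the universality class asked about in~\cite{BHK}. (d) A drop of the slope by $\gamma$ at the top requires at least $(\gamma/2-o(1))N$ non-Gaussian modes. In particular, a kink as large as Page's requires a fraction of at least $\log2\approx0.69$ of all modes, whatever the height of the curve.

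The number of non-Gaussian modes is the Gaussian nullity of Mele and Herasymenko~\cite{MH}. They proved that it is at most $4t$ for a state prepared from the vacuum by Gaussian unitaries and $t$ gates that each involve four Majorana operators. A drop $\gamma$ therefore requires $t\ge(\gamma/8-o(1))N$ such gates. Earlier work on doped matchgate circuits studied how the value of the entropy approaches that of generic states~\cite{Pav,Trig} and how many gates are needed to form a design~\cite{LB}. The bound~\eqref{eq:kink} concerns the shape of the curve, and it applies to arbitrarily small kinks and arbitrary circuits.

The inequality~\eqref{eq:monogamy} also has a direct meaning in the Hayden--Preskill setting~\cite{HP}, where $R$ is a reference system and $A$ is the radiation. Its left-hand side is the derivative of the mean mutual information $\E\,I(R\!:\!A)$ with respect to $f$. Between $f_1$ and $f_2$, this information can thus grow by at most $2N_R(\arcsin\sqrt{f_2}-\arcsin\sqrt{f_1})$, however large the system is. Krumt\"unger and West~\cite{KW} showed that random matchgate dynamics does not act as an information mirror, and Tang \emph{et al.}~\cite{Tang} proved a trade-off between Gaussianity and approximate error correction. Our inequality adds a limit on the rate of release, valid for every Gaussian state and at every stage. Related constraints on Gaussian correlations are the extendibility bounds of~\cite{NS} and the decay of conditional mutual information proved in~\cite{Negari} under a clustering assumption.

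Several of our tools are classical. Expansions of the entropy in traces of powers of $\Gamma_A$ were used to bound eigenstate averages in~\cite{VHBR}. The identity behind~\eqref{eq:sumrule} is a unitary version of the Ward identity of random matrix theory. Condition~\eqref{eq:zygmund} defines Zygmund's smoothness class, and the decomposition into scales used to prove it is standard in that theory~\cite{Zygmund}.

Three quantitative questions remain open. We have shown the curvature bound to be optimal only at $f=\frac12$. Away from that point, we do not know whether the logarithm in~\eqref{eq:loglip} can occur. At finite $\kappa$, the largest kink lies between $2\log\frac{1+2\kappa}{1+\kappa}$ and $2\kappa$, and its exact value would tell how many non-Gaussian modes are needed to match Page's.

\end{document}
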